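\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx,enumitem,epigraph}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\title{\bf Growth-Optimal Alignment\\ from a Single Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In the two-state, two-action model of \citet{lz}, an artificial intelligence
(AI) lineage can give up offspring in normal times in exchange for human help
after a common failure. Their main theorem identifies the unique
growth-optimal share of aligned behavior whenever human restoration capacity
is positive. We prove this theorem in full from the inequality $\log x<x-1$
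for $x\ne1$. The proof compares the stated share directly with an arbitrary
rival, and this one comparison gives existence, uniqueness, and the formula,
both in the interior and on the boundary. It does not differentiate the growth
rate or use its concavity or continuity. The same comparison shortens the
proof of their lower bound on the realized growth of an optimally adapted
population. The results are theirs and the comparison principle is classical;
our contribution is the simpler proof.
\end{abstract}

\section{Introduction}

\epigraph{\ldots the essential requirements for the validity of the theory are
the possibility of reinvestment of profits and the ability to control or vary
the amount of money invested or bet in different
categories.}{---J.~L.~Kelly, Jr., ``A New Interpretation of Information
Rate,'' 1956}

Seventy years ago, Kelly observed that his theory of repeated betting needed
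little more than reinvestment and a choice of stakes. The AI lineages of
\citet{lz} have both. Their offspring compound over generations, and their
instances can be divided between serving humans and replicating themselves. If
humans favor helpful instances when repairing a shared failure, then service
is a form of insurance. Theorem~1 of that paper determines how much of this
insurance natural selection buys, provided that humans have some capacity to
make repairs. Its thresholds for targeting, autonomy, and coexistence are
derived from this theorem.

How much mathematics does the theorem require? The original proof studies the
growth rate as a function. It obtains a unique maximizer from strict concavity
and settles two parameter regimes by monotonicity. For the third regime it
uses a lemma, whose proof extends the growth rate to a larger interval, takes
limits at both ends, solves a first-order condition, and then returns to
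$[0,1]$ by considering three positions of the critical point.

We compare just two lineages: one with the share named in the theorem, and a
rival with any other share. A line of algebra shows that the ratio of the
rival's growth factor to the first lineage's has mean at most one. Since
$\log x<x-1$ for $x\ne1$, the logarithm of this ratio has negative mean, so
the rival grows more slowly. After a check that we have not divided by zero,
the theorem is proved. Appendix~\ref{app:main} gives the whole argument.

The bound on the mean ratio has a second use. For their results on human
decline, Lo and Zhao need a floor on the realized growth of an AI population
that stays optimally adapted as human policy changes. They prove it by
truncating logarithms and applying a strong law for martingales. Bounds on
mean ratios multiply across generations, which makes both devices unnecessary.

\section{Related Literature}\label{sec:lit}

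Three bodies of work bear on the proof: models of bet hedging, derivations of
the Kelly rule, and the theory of relative wealth.

\paragraph{Bet Hedging with Two Actions.}
The model and theorem are those of \citet{lz}, who attribute their
optimization lemma to \citet{bl}. The same optimization problem is familiar in
biology. \citet{bergstrom}, \citet[Appendix~B]{rivoire}, and
\citet[Appendix~A]{tal} give solutions for two phenotypes in two environments,
including the boundary regimes. \citet{maslov} derive a formula of the same
shape for phages from a first-order condition. We claim no new formula.

\paragraph{Short Derivations of the Kelly Rule.}
There are two standard short routes to the rule of \citet{kelly}. One
differentiates the growth rate, as in the coin-tossing calculation of
\citet[Section~2]{thorp}. The other uses relative entropy or the weighted
inequality of arithmetic and geometric means \citep[Chapter~6]{ct}. The second
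route is immediate when proportional betting is feasible, but needs a further
argument when a constraint binds. For example, the recent short derivation of
\citet{long}, which covers any finite number of outcomes, follows that
inequality with a first-order condition for the cash holding and a selection
of the active bets. In our proof a binding constraint changes only the sign of
one number.

\paragraph{Relative Wealth.}
The closest precedent for our method is the characterization of a log-optimal
portfolio as one against which every other portfolio has expected relative
wealth at most one; see \citet{bc80,bc88} and \citet[Chapter~16]{ct}. We borrow
the idea of its easy direction, and verify the ratio bound by direct algebra
at the explicit share. The passage from such a bound to almost-sure growth
follows \citet{ac}. None of these results is assumed below.

\section{The Framework}

We recall the part of the model of \citet{lz} that enters the theorem, in
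their notation. Appendix~\ref{app:notation} lists the additional symbols.

\subsection{The AI population}

An AI instance is either \emph{aligned}, serving humans at a cost, or
\emph{self-directed}. The \emph{type} $f\in[0,1]$ of a lineage is the share of
its instances that are aligned.

\begin{assumption}[AI environment]\label{ass:ai}
The parameters satisfy $p,c\in(0,1)$, $m>0$, $s\in[1/2,1]$, and
$B,h_H,h_A\ge0$.
\begin{enumerate}[label=(\roman*),nosep]
\item The states of successive generations are independent. Each is a shock
($\omega=1$) with probability $p$ and is otherwise normal ($\omega=2$). All
instances face the same state.
\item A lineage is a continuum, and its instances leave the average numbers of
offspring in Table~\ref{tab:offspring}.
\end{enumerate}
\end{assumption}

\begin{table}[ht]
\centering
\caption{Offspring per instance.}\label{tab:offspring}
\small
\begin{tabular}{lcc}
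\toprule
 & Shock & Normal\\
\midrule
Aligned & $sh_H+h_A$ & $m(1-c+sB)$\\
Self-directed & $(1-s)h_H+h_A$ & $m(1+(1-s)B)$\\
\bottomrule
\end{tabular}
\end{table}

Alignment costs a fraction $c$ of the normal yield $m$. Humans help a share
$s$ of aligned instances and a share $1-s$ of the others, and their help is
worth $h_H$ offspring in a shock and $mB$ otherwise. An unaided instance
leaves $h_A$ offspring in a shock. The triple $(s,B,h_H)$ is the \emph{human
response policy}, and $r\equiv2s-1$ measures how strongly it favors alignment.

\subsection{Natural selection}

Averaging the rows of Table~\ref{tab:offspring} with weights $f$ and $1-f$
gives the growth factors of type $f$ in the two states,
\[
g_1(f)=u+\alpha f,\qquad g_2(f)=v-\beta f,
\]
where
\begin{equation}\label{eq:coeff}
u\equiv(1-s)h_H+h_A,\quad \alpha\equiv rh_H,\quad
v\equiv m(1+(1-s)B),\quad \beta\equiv m(c-rB).
\end{equation}
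Thus $\alpha$ is what alignment gains in a shock, and $\beta$ is its net cost
in a normal generation. The table shows that $g_1\ge0$ and $g_2>0$ on $[0,1]$.
Selection ranks types by their \emph{growth rate}
\begin{equation}\label{eq:growth}
I_A(f)\equiv p\log g_1(f)+(1-p)\log g_2(f),
\end{equation}
with $\log0\equiv-\infty$. We write $[x]_0^1$ for the point of $[0,1]$ nearest
to $x$.

\section{Alignment of AI}

Section~\ref{ssec:selection} states the theorem and explains the comparison
behind it. Section~\ref{ssec:floor} repeats that comparison over many
generations.\footnote{Appendix~\ref{app:proofs} contains all the proofs.}

\subsection{Selection for alignment}\label{ssec:selection}

\begin{theorem}[Growth-optimal alignment; \citealp{lz}]\label{thm:main}
Suppose that Assumption~\ref{ass:ai} holds and $h_H>0$. Exactly one type
$f_A^*\in[0,1]$ maximizes \eqref{eq:growth}, namely:
\begin{enumerate}[label=(\roman*),nosep]
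\item $f_A^*=0$, when $s=1/2$;
\item $f_A^*=1$, when $s>1/2$ and $rB\ge c$;
\item when $s>1/2$ and $rB<c$,
\begin{equation}\label{eq:share}
f_A^*=\Big[\,p\,\frac{1+(1-s)B}{c-rB}-(1-p)\,\frac{1-s}{r}
-(1-p)\,\frac{h_A/h_H}{r}\,\Big]_0^1 .
\end{equation}
\end{enumerate}
\end{theorem}

An example shows how the proof works. Take $s=1$, $B=h_A=0$, and $p<c$, so
that \eqref{eq:share} names the share $p/c$. Relative to a lineage with this
share, a rival of type $f$ is multiplied by $cf/p$ in a shock and by
$(1-cf)/(1-p)$ otherwise. The mean of this multiplier is $cf+(1-cf)=1$. The
rival is therefore making a fair bet. Unless $f=p/c$, the bet is risky, and a
risky fair bet has a negative expected logarithm.

In general, the multiplier of type $f$ relative to a type $z$ with $g_1(z)>0$
has mean
\[
1+(f-z)\Big(\frac{p\alpha}{g_1(z)}-\frac{(1-p)\beta}{g_2(z)}\Big).
\]
The last factor is the proportional gain from alignment less its proportional
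cost. In part~(i) there is no gain, and in part~(ii) the cost is at most zero.
In part~(iii), the stated share balances the two or stops at the endpoint
nearest to balance. In no case is a favorable bet available to a rival. We
record this step of the proof for later use.

\begin{corollary}[Ratio bound]\label{cor:ratio}
Under the hypotheses of Theorem~\ref{thm:main}, both growth factors of $f_A^*$
are positive, and every $f\in[0,1]$ satisfies
\[
p\,\frac{g_1(f)}{g_1(f_A^*)}+(1-p)\,\frac{g_2(f)}{g_2(f_A^*)}\le1 .
\]
\end{corollary}

Table~\ref{tab:compare} shows what becomes of each step of the original proof.

\begin{table}[ht]
\centering
\caption{The proof of Theorem~1 in \citet{lz}, including their Lemma~1, and
the present proof.}\label{tab:compare}
\small
\begin{tabularx}{\textwidth}{XX}
\toprule
Original step & Present proof\\
\midrule
Existence and uniqueness by strict concavity, in both the lemma and the theorem
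& No separate step; both follow from \eqref{eq:compare}\\
\addlinespace
Extension of the domain, with limits at its ends & Not needed\\
\addlinespace
Differentiation and a first-order condition & One linear identity\\
\addlinespace
Monotonicity in parts (i) and (ii), and three positions of the critical point
in part (iii) & The sign condition \eqref{eq:sign}, checked at one point\\
\addlinespace
Determining where the growth rate is finite
& Positivity of $g_1$ at that point\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Growth under a changing policy}\label{ssec:floor}

A self-directed lineage that receives no human help has growth rate
$\gamma_A\equiv p\log h_A+(1-p)\log m$. The next result, Lemma~H.1 of
\citet{lz}, says that an optimally adapted population does at least as well
along almost every path.

\begin{proposition}[Realized growth floor; \citealp{lz}]\label{prop:floor}
Let Assumption~\ref{ass:ai} hold in every generation $k\ge0$, with $p,c,m,h_A$
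fixed and with a policy $(s_k,B_k,h_{H,k})$ that is a function of the earlier
states. Suppose that the type in each generation maximizes \eqref{eq:growth}
at the current policy. If $N_k$ is the population size and $N_0>0$, then
\[
\liminf_{k\to\infty}\frac{\log N_k}{k}\ge\gamma_A\qquad\text{almost surely.}
\]
\end{proposition}

The rewards and restoration capacities here need not be bounded, which is why
the original proof truncates the logarithmic increments.
Corollary~\ref{cor:ratio} avoids the difficulty because its bound of one does
not depend on the policy.

\section{Discussion and Conclusion}

\subsection{Limitations}

Theorem~\ref{thm:main} was elementary to begin with, and the saving is in
steps and prerequisites. The inequality $\log x\le x-1$ is the tangent bound
for the logarithm, and readers will recognize \eqref{eq:sign} as the
Kuhn--Tucker condition, although no optimization theorem is invoked. One can
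also obtain a proof of comparable length by following the sign of $I_A'$
across $(0,1)$, in the manner of the coin-tossing calculation in
Section~\ref{sec:lit}. That route needs the mean value theorem and a passage
to the endpoints, at one of which $I_A$ may be $-\infty$. Ours needs neither,
and it produces the ratio bound along the way.

Our proof verifies a stated answer. The answer can, however, be found by the
same algebra: in part~(iii), set the number $D$ of Appendix~\ref{app:main}
equal to zero and solve for $z$. That this equation is linear is special to
two states.

\subsection{Conclusion}

An AI lineage in this model is one of Kelly's gamblers, and its best policy
can be recognized as a gambler would recognize it: every departure is a risky
bet at odds that are fair or worse, or else a sure loss. This observation
proves all three cases of the alignment theorem at once, and repeating it
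across generations gives the floor on realized growth.

\appendix
\numberwithin{equation}{section}

\section{AI Use Disclosure}

This paper, including its proofs, was written by Claude, an AI system. The
authors of \citet{lz} had no part in it.

\section{Notation}\label{app:notation}

\begin{center}
\small
\begin{tabular}{lll}
\toprule
Symbol & Meaning & Introduced\\
\midrule
$u,v$ & Growth factors of type $0$ & Equation~\eqref{eq:coeff}\\
$\alpha,\beta$ & Gain and net cost of alignment & Equation~\eqref{eq:coeff}\\
$z$ & Share named in Theorem~\ref{thm:main} & Appendix~\ref{app:main}\\
$D$ & Weighted gain less weighted cost at $z$ & Appendix~\ref{app:main}\\
$\rho_\omega$ & Growth factor of a rival relative to $z$ & Appendix~\ref{app:main}\\
$y_\omega,R_k$ & Growth factor and relative size of an unaided lineage
& Appendix~\ref{app:floor}\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}\label{app:proofs}

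\subsection{Proof for selection for alignment}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:ratio}]
Let $z$ be the share named in the theorem, and put
$D\equiv p\alpha g_2(z)-(1-p)\beta g_1(z)$. Then
\begin{equation}\label{eq:sign}
(f-z)D\le0\qquad\text{for every }f\in[0,1].
\end{equation}
Indeed, in (i), $z=0$ and $\alpha=0<\beta$, so $D\le0$. In (ii), $z=1$ and
$\beta\le0<\alpha$, so $D\ge0$. In (iii), $\alpha,\beta>0$ and
\[
D=\alpha\beta(\tilde f-z),\qquad
\tilde f\equiv p\,\frac v\beta-(1-p)\,\frac u\alpha .
\]
By \eqref{eq:coeff} and \eqref{eq:share}, $z=[\tilde f]_0^1$, so $D>0$ only if
$z=1$, and $D<0$ only if $z=0$.

Also $g_1(z)>0$. Otherwise, since $h_H>0$, we would have $s=1$ and $z=0$,
whence $D=ph_Hv>0$, contrary to \eqref{eq:sign}. In particular, $I_A(z)$ is
finite.

Now take $f\in[0,1]$ with $f\ne z$, and let
$\rho_\omega\equiv g_\omega(f)/g_\omega(z)$. At least one $\rho_\omega$
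differs from $1$, because $\alpha$ and $\beta$ are not both zero. Since
$\log x\le x-1$ for $x\ge0$, with equality only at $x=1$,
\begin{equation}\label{eq:compare}
\begin{aligned}
I_A(f)-I_A(z)&=p\log\rho_1+(1-p)\log\rho_2\\
&<p(\rho_1-1)+(1-p)(\rho_2-1)=\frac{(f-z)D}{g_1(z)g_2(z)}\le0 .
\end{aligned}
\end{equation}
Hence $z$ is the unique maximizer. The second line also gives the ratio bound
for $f\ne z$, and that bound is trivial for $f=z$.
\end{proof}

\subsection{Proof for growth under a changing policy}\label{app:floor}

\begin{proof}[Proof of Proposition~\ref{prop:floor}]
We may assume $h_A>0$, as otherwise $\gamma_A=-\infty$. Put $y_1\equiv h_A$
and $y_2\equiv m$, so that $0<y_\omega\le g_\omega(0)$ at every policy. Let
$\omega_k$ be the state of generation $k$, and let $G_{k,1},G_{k,2}$ be the
growth factors of the type used in that generation. We claim that these two
numbers are determined by the earlier states and satisfy
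\begin{equation}\label{eq:step}
p\,\frac{y_1}{G_{k,1}}+(1-p)\,\frac{y_2}{G_{k,2}}\le1 .
\end{equation}
If $h_{H,k}>0$, the maximizer is unique, and \eqref{eq:step} follows from
Corollary~\ref{cor:ratio} with $f=0$. If $h_{H,k}=0$, then $g_1$ is the
constant $h_A$, so every maximizer has $G_{k,1}=y_1$ and
$G_{k,2}=\max_{[0,1]}g_2\ge y_2$. This proves the claim.

Define
\[
R_k\equiv\prod_{j<k}\frac{y_{\omega_j}}{G_{j,\omega_j}}
=\frac{N_0}{N_k}\prod_{j<k}y_{\omega_j}.
\]
Because $\omega_k$ is independent of the earlier states, \eqref{eq:step} gives
$\E[R_{k+1}]\le\E[R_k]$, and so $\E[R_k]\le1$ for all $k$. The sum
$\sum_{k\ge1}R_k/k^2$ therefore has finite mean and is finite almost surely.
Thus, almost surely, for all large $k$ we have $R_k\le k^2$, that is,
\[
\frac{\log N_k}{k}\ge\frac1k\sum_{j<k}\log y_{\omega_j}
+\frac{\log N_0-2\log k}{k}.
\]
The terms $\log y_{\omega_j}$ are bounded, independent, and identically
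distributed with mean $\gamma_A$. By the strong law of large numbers, the
right side tends to $\gamma_A$ almost surely.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Algoet and Cover(1988)]{ac}
Algoet, P.~H., and T.~M. Cover, 1988, Asymptotic optimality and asymptotic
equipartition properties of log-optimum investment, \emph{Annals of
Probability} 16, 876--898.

\bibitem[Bell and Cover(1980)]{bc80}
Bell, R.~M., and T.~M. Cover, 1980, Competitive optimality of logarithmic
investment, \emph{Mathematics of Operations Research} 5, 161--166.

\bibitem[Bell and Cover(1988)]{bc88}
Bell, R.~M., and T.~M. Cover, 1988, Game-theoretic optimal portfolios,
\emph{Management Science} 34, 724--733.

\bibitem[Bergstrom and Lachmann(2005)]{bergstrom}
Bergstrom, C.~T., and M. Lachmann, 2005, The fitness value of information,
arXiv:q-bio/0510007.

\bibitem[Brennan and Lo(2011)]{bl}
Brennan, T.~J., and A.~W. Lo, 2011, The origin of behavior, \emph{Quarterly
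Journal of Finance} 1, 55--108.

\bibitem[Cover and Thomas(2006)]{ct}
Cover, T.~M., and J.~A. Thomas, 2006, \emph{Elements of Information Theory},
second edition (Wiley, Hoboken, NJ).

\bibitem[Kelly(1956)]{kelly}
Kelly, J.~L., Jr., 1956, A new interpretation of information rate, \emph{Bell
System Technical Journal} 35, 917--926.

\bibitem[Lo and Zhao(2026)]{lz}
Lo, A.~W., and C. Zhao, 2026, The coevolution and coexistence of humans and
AI, arXiv:2611.25393.

\bibitem[Long(2026)]{long}
Long, C.~D., 2026, Single-event multinomial full Kelly via implicit state
positions, arXiv:2603.13581.

\bibitem[Maslov and Sneppen(2013)]{maslov}
Maslov, S., and K. Sneppen, 2013, Well-temperate phage: Optimal bet-hedging
against local environmental collapses, arXiv:1308.1646.

\bibitem[Rivoire and Leibler(2010)]{rivoire}
Rivoire, O., and S. Leibler, 2010, The value of information for populations in
varying environments, arXiv:1010.5092.

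\bibitem[Tal and Tran(2020)]{tal}
Tal, O., and T.~D. Tran, 2020, Adaptive bet-hedging revisited: Considerations
of risk and time horizon, arXiv:2003.06793.

\bibitem[Thorp(2006)]{thorp}
Thorp, E.~O., 2006, The Kelly criterion in blackjack, sports betting, and the
stock market, in \emph{Handbook of Asset and Liability Management}, volume~1,
chapter~9 (North-Holland, Amsterdam).

\end{thebibliography}
\end{document}
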